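# On-line scheduling of task graphs revealed in an arbitrary topological order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the non-preemptive scheduling of a task graph whose tasks are revealed one by one, in any order compatible with the precedences. Each task must immediately receive an irrevocable processor and starting time. Amaris, Lucarelli, Mommessin and Trystram proposed this model for $m$ CPUs and $k\le m$ GPUs and stated a competitive ratio of $4\sqrt{m/k}$ for the makespan. Later work concentrates on the choice of the processor type and reveals a task only when it is ready.

We ask what the arbitrary order costs by itself, and show that it costs all of the parallelism. The optimal competitive ratio is exactly $m$ on $m$ identical processors and exactly $m+k$ on a hybrid platform, even for randomized algorithms. In particular, the ratio $4\sqrt{m/k}$ is in general unattainable in this model. We then bound the number of tasks by $n$. On identical processors and for $n\ge m^2$, the optimal deterministic ratio is $\Theta(\min\{m,\log n/(\log\log n)^2\})$, and randomization gains at most a factor $O(\log\log n)$. For hybrid platforms, we give an $O(\sqrt{m/k}\,\log n)$-competitive algorithm.

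## 1 Introduction

A task-based application usually submits its tasks in program order. This order respects the dependencies, but it may be very different from the order in which the tasks become ready. A scheduler that plans each task on submission therefore fills its calendar out of chronological order.

Amaris et al. [2] proposed an on-line model of this situation. Their algorithm has an *allocation* phase, which selects a type of processor, and a *scheduling* phase, which selects a processor and a time interval. The second phase is usually regarded as settled by List Scheduling. In this work we ask whether it is: *can any on-line algorithm stay within a constant factor of Graham's bound when the tasks come in an arbitrary topological order?*

**Platform.** We mainly consider $m$ identical processors, where no allocation has to be decided. We also consider hybrid platforms with $m$ CPUs and $k\le m$ GPUs, on which a task $j$ takes time $\overline{p_j}$ and $\underline{p_j}$, respectively. Tasks are sequential and cannot be preempted. There are no communication costs.

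**Definitions and notation.** In the *list model* of [2], the tasks are revealed in a topological order chosen by an adversary. Each task comes with its positive processing times and its predecessors. The algorithm fixes its processor and starting time before seeing the next task. It may use any sufficiently long idle interval after the *ready time* $r_j$, which is the largest completion time of a predecessor of $j$ (0 if there is none). In the *ready model*, a task is instead revealed at time $r_j$.

We write $C_j$ for the completion time of $j$, $C_{\max}$ for the makespan, and $C^*_{\max}$ for the optimal off-line makespan. An algorithm is $\rho$-competitive if $\mathbb E[C_{\max}]\le\rho\, C^*_{\max}$ on every instance. Thus the adversary of a randomized algorithm is oblivious. On identical processors, $W$ is the total work and $CP$ is the length of the critical path.

**Contributions and outline.** In Section 3 we show that ER-LS, the algorithm of [2], has ratio $\Omega(m)$ in the list model on instances with $O(m^3)$ tasks.

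In Section 4 we show that no algorithm, deterministic or randomized, has a better competitive ratio than executing one task at a time (Corollary 1). We also give lower bounds in terms of the number $n$ of tasks.

In Section 5 we give a deterministic algorithm for identical processors with ratio
$$O\left(\min\left\{m,\ \frac{\log n}{(\log\log n)^2}\right\}\right).$$
For $n\ge m^2$, no deterministic algorithm is better by more than a constant factor. For hybrid platforms, we recover the guarantee stated in [2] up to a factor $O(\log n)$. Neither algorithm needs to know $n$.

Related work is discussed in Section 2, and Section 6 concludes.

## 2 Related work

In the ready model on identical processors, List Scheduling is $(2-\frac1m)$-competitive [9], and no deterministic algorithm does better [8]. Azar and Epstein [3] proved lower bounds polynomial in $m$ for related machines and for restricted assignment. Logarithmic lower bounds are known when a task may need several units of a resource at once [7, 11]. These super-constant bounds rely on heterogeneous processors or on parallel tasks. Ours use neither.

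For hybrid platforms in the ready model, Canon et al. [5] proved a deterministic lower bound of $\sqrt{m/k}$ and gave a $(2\sqrt{m/k}+1)$-competitive algorithm. The survey [4] adopts the ready model, and recent work [6] reads the bound of [2] in that model too. Our results do not affect any guarantee for the ready model. An algorithm for the list model can be run in the ready model, so the lower bound of [5] carries over. We know of no stronger earlier bound for the list model, and of no super-constant one on identical processors.

The closest model is that of Li and Huang [10], in which independent tasks with release times are revealed in any order and booked immediately. There the greedy algorithm has a constant ratio.

We borrow several ideas. Continuing a graph from the task that the algorithm finishes last is a standard adversary technique, used for instance in [5]. Fragmenting a resource by requests of increasing size goes back to Robson's work on storage allocation [12]. Adjusting a number of processors to the utilization of the previous period appears in the work of Agrawal et al. [1], for a different problem. Size classes and doubling are classical.

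## 3 Preliminaries

On identical processors we use Graham's bounds [9]:
$$\max\{W/m,\ CP\}\le C^*_{\max}\le W/m+CP. \tag{1}$$
We first examine two basic algorithms. The *sequential* algorithm starts each task at the current makespan, on a processor where it is fastest.

**Proposition 1.** *On any platform with $M$ processors in total, the sequential algorithm is $M$-competitive.*

*Proof.* Its makespan is the sum of the smallest processing times of the tasks. This is at most the total work of an optimal schedule, which is at most $M C^*_{\max}$. ∎

ER-LS [2] allocates each task by two rules and then schedules it as early as possible. A task that is much slower on a GPU always goes to a CPU.

**Proposition 2.** *In the list model, ER-LS has ratio at least $m/4$ on an instance with $O(m^3)$ tasks.*

*Proof.* All GPU times are huge, so only the CPUs are used. A *fence* is a sequence of $2m$ layers, in which every task of a layer precedes every task of the next. The odd layers contain one unit task. The even layers contain $m$ tasks of length $1/m$.

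We reveal $F_1,A_1,\dots,F_m,A_m$ in this order, where $F_i$ is a fence and $A_i$ is a task of length 2. The only predecessor of $A_i$, and of the first task of $F_i$, is $A_{i-1}$ (there is none for $i=1$).

The fence $F_i$ starts when $A_{i-1}$ completes, and each even layer occupies all CPUs. No idle interval inside the fence is longer than 1, so $A_i$ starts after the fence. Hence $C_{\max}\ge m^2$. Off-line, we run $A_1,\dots,A_m$ and then each fence on its own CPU. This takes time $4m$. ∎

For $m=k>16$, this contradicts the ratio $4\sqrt{m/k}$ of [2, Theorem 3] in the model stated there. The proof of that theorem uses the inequality $C_{\max}\le W_{CPU}/m+W_{GPU}/k+CP$. That inequality assumes that a ready task waits only while all processors of its type are busy. In the list model, a task also waits when the idle intervals are too short.

## 4 Lower bounds

The previous instance is easy for an algorithm that keeps a processor free for long tasks. To defeat every algorithm, we use many scales of task lengths, so that room cannot be kept for all of them. In this section the processors are identical. We only use the fact that at most $m$ tasks run at any instant, so the bounds hold even if only the starting times are irrevocable.

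### 4.1 Modules and bypasses

The instances are built from pieces. A piece $S$ is *attached* to a set $E$ of earlier tasks and has a non-empty set of *exits*. Its *window* is the half-open interval from the last completion time in $E$ (0 if $E=\emptyset$) to the last completion time of an exit. Pieces are put *in series* by attaching each one to the exits of the previous one. Their windows are then consecutive.

Given an integer $N$ and scales $s_0=1<s_1<\cdots$, we use the following pieces.

- A *module* of level 0 is a unit task whose set of predecessors is $E$. It is its own exit.
- A *block* of level $i$ begins with a *body*, which is a series of $N$ modules of level $i$. The body may be followed by a *bypass*. This is a set of tasks of length $8s_i$ whose predecessors are the tasks to which the body is attached. Without a bypass, the exits of the block are those of the body. With a bypass, the exits are bypass tasks, and no later task depends on the body.
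- A module of level $i+1$ is a series of blocks of level $i$.

The *peak* of a time interval is the largest number of tasks running at one of its instants. For a piece $S$, let $X(S)$ be the length of its window. Let $H(S)$ be the peak of the window just after the last task of $S$ is placed. Let $W(S)$ be the work of $S$, and $L(S)$ the length of the longest path in $S$ that ends at an exit. The quantities $X$, $W$ and $L$ add up in series.

Now let $B$ be a block of a module $S$. We denote by

- $X_B$ the length of the window of its body;
- $J_B$ the interval from the start of the window of $S$ to the end of the window of this body;
- $h_B$ the peak of $J_B$ just after the body is placed.

Then $h_B\ge H(S')$ for each module $S'$ of the body. Moreover, $h_B\le H(S)$ whenever $X(B)\ge X_B$.

A bypass shortens the path to the exits. The algorithm profits from it only by fitting it inside the window of the body. The next lemma says that this requires a long window or a high peak.

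**Lemma 1.** *Let $K\ge 2m$ and $s>0$. Let an interval $I$ of length $X$ be partitioned into intervals $I_u$ of length $X_u$ and peak at least $H_u$, and let $y_u\le\min\{s,\ X_u(1+H_u/K)\}$. Suppose that $q$ new tasks of length $8s$ are placed inside $I$, and that the peak of $I$ is then at most $h$. Then*
$$X\left(1+\frac hK\right)\ge\sum_u y_u+\frac{4qs}{K}.$$

*Proof.* Put $\delta_u=K\big(X_u(1+h/K)-y_u\big)$, and call $I_u$ short if $X_u<2s$. A new task partially covers at most two short intervals. Discard these parts of it, which leaves a length of at least $4s$.

At most $h-H_u$ new tasks cover a short interval $I_u$ entirely. So the remaining new work in it is at most $X_u(h-H_u)\le\delta_u$. In any other interval, the new work is at most $mX_u\le K(X_u-s)\le\delta_u$. Hence $4qs\le\sum_u\delta_u$. ∎

### 4.2 Randomized algorithms

**Theorem 1.** *Let $1\le c\le m$ and $w\ge 6$ be integers. Every randomized algorithm for the list model on $m$ identical processors has ratio at least $(1-6/w)\,c$ on some instance with at most $m\cdot\exp\big(O(cw^2\log^3(cw))\big)$ tasks.*

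*Proof.* We give a distribution on instances such that $\mathbb E[C_{\max}]\ge(1-6/w)\,c\,\mathbb E[C^*_{\max}]$ for every deterministic algorithm. The theorem follows by averaging over the random choices of the algorithm (Yao's principle). Let
$$\Lambda=\lceil\ln(cw)\rceil,\qquad N=8cw\Lambda,\qquad \pi=\frac{2}{wN+2},\qquad d=\frac\Lambda\pi,$$
$$R=(2wd)^2,\qquad K=wm,\qquad s_i=(NR)^i.$$
Note that $d$ is an integer and that $N\le\sqrt R$.

Each module of positive level consists of $R$ blocks. After its body is revealed, each block is *marked* independently with probability $\pi$. A marked block receives a bypass of $m$ tasks, all of which are exits. The instance is one module of level $d$. It has at most $2ms_d$ tasks, and $\ln s_d=d\ln(NR)=O(cw^2\log^3(cw))$.

**Bounding the optimal makespan.** The unit tasks have total work $s_d$. There are $s_d/(Ns_i)$ blocks of level $i$, so the bypasses of each level have expected work $8\pi ms_d/N$. Thus
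$$\frac{\mathbb E[W]}m=\frac{s_d}m+\frac{s_d}{cw}.$$
Let $f_i=\mathbb E[L(S)]/s_i$ for a module $S$ of level $i$. Then $f_0=1$ and $f_{i+1}=(1-\pi)f_i+8\pi/N$. Hence $f_d\le e^{-\Lambda}+8/N\le 2/(cw)$.

By induction, a path inside a block of level $i$ has length at most $Ns_i$. A path can leave a block only through an exit. So the whole instance $S$ satisfies $CP\le L(S)+s_d/R$. Since $R\ge cw$ and $c\le m$, inequality (1) gives
$$\mathbb E[C^*_{\max}]\le\frac{s_d}{c}\left(1+\frac4w\right). \tag{2}$$

**Bounding the makespan of the algorithm.** Define the *score* of a module $S$ of level $i$ by
$$y(S)=\min\{s_i,\ X(S)(1+H(S)/K)\}.$$
We prove by induction that, whatever happened before $S$,
$$\mathbb E[s_i-y(S)]\le\frac{i}{wd}\,s_i. \tag{3}$$
For $i=0$ we have $X(S)\ge1$, so $y(S)=1$.

Let $S$ have level $i+1$, and write $s=s_i$. For a block $B$ of $S$, let $y_B\le Ns$ be the total score of the modules of its body, and let
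$$G_B=X_B(1+h_B/K)-y_B\ \ge 0.$$
Call $B$ *open* if $G_B\ge 2s/w$. This is determined before the mark of $B$ is drawn. Call $B$ *saved* if $X(B)<X_B$. Only marked blocks can be saved.

The contribution of $B$ to $X(S)(1+H(S)/K)$ is $X(B)(1+H(S)/K)$. If $B$ is not saved, this is at least $y_B+G_B$. If $B$ is saved, it is at least $0\ge y_B-Ns$.

We claim that at most $N$ blocks of $S$ are saved without being open. Let $B$ be such a block, and let $h'$ be the peak of $J_B$ after its bypass is placed. The bypass lies inside the window of the body, so Lemma 1 with $q=m$ gives
$$X_B(1+h'/K)\ge y_B+4s/w.$$
Since $B$ is not open, we get $X_B(h'-h_B)/K>2s/w$, and also $X_B<y_B+2s/w\le2Ns$. Therefore $h'-h_B>m/N$.

The new peak is attained while a bypass task runs, hence inside the window of $B$. Now consider the peak of the union of the windows of the blocks of $S$ revealed so far, measured after each block. This quantity never decreases and never exceeds $m$. It is at most $h_B$ before $B$ and at least $h'$ after $B$. The claim follows.

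Define $\xi_B=0$ if $B$ is not open, $\xi_B=2s/w$ if $B$ is open and unmarked, and $\xi_B=-Ns$ if $B$ is open and marked. Summing the contributions of the blocks, we obtain
$$X(S)(1+H(S)/K)\ge\sum_By_B+\sum_B\xi_B-N^2s.$$
Since $s_{i+1}=RNs$, it follows that
$$s_{i+1}-y(S)\le\sum_B(Ns-y_B)+\Big|\sum_B\xi_B\Big|+N^2s.$$
We chose $\pi$ so that $(1-\pi)\,2s/w=\pi Ns$. Thus the $\xi_B$ are martingale differences, each bounded by $Ns$ in absolute value. They are orthogonal, so $\mathbb E|\sum_B\xi_B|\le Ns\sqrt R$. By the induction hypothesis,
$$\frac{\mathbb E[s_{i+1}-y(S)]}{s_{i+1}}\le\frac i{wd}+\frac1{\sqrt R}+\frac NR\le\frac{i+1}{wd}.$$
This proves (3).

For the whole instance $S$, we have $C_{\max}\ge X(S)\ge y(S)/(1+1/w)$, because $H(S)\le m$. By (2) and (3),
$$\frac{\mathbb E[C_{\max}]}{\mathbb E[C^*_{\max}]}\ge c\,\frac{1-1/w}{(1+1/w)(1+4/w)}\ge\left(1-\frac6w\right)c. \qquad ∎$$

**Corollary 1.** *In the list model, the optimal competitive ratio, deterministic or randomized, is exactly $m$ on $m$ identical processors. It is exactly $m+k$ on $m$ CPUs and $k$ GPUs. More generally, with any number of unrelated processor types, it is the total number of processors.*

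*Proof.* The upper bound is Proposition 1. For the lower bound, give each task the same processing time on all $M$ processors. Apply Theorem 1 to these processors with $c=M$, and let $w$ tend to infinity. ∎

### 4.3 Deterministic algorithms

Against a deterministic algorithm, the adversary can choose when to reveal a bypass and how large to make it. This saves a logarithmic factor in the number of levels.

**Theorem 2.** *Let $1\le c\le m/2$ be an integer. Every deterministic algorithm for the list model on $m$ identical processors has ratio at least $c/6$ on some out-forest with at most $m\cdot\exp\big(O(c\log^2(2c))\big)$ tasks.*

*Proof.* Let $\eta=1/(4c)$ and $\lambda_i=(1+\eta)^i/2$. Let $d$ be the first index with $\lambda_d\ge c$. Then $d=O(c\log(2c))$ and $\lambda_d\le 2c$. Put
$$N=96cd,\qquad s_i=N^{2i},\qquad K=2m,\qquad \rho_i=1-\frac i{2d}.$$
The *cost* of a piece at level $i$ is $z_i(S)=\frac cmW(S)+\lambda_iL(S)$.

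We show that for each $i\le d$, from any partial schedule, the adversary can build a module $S$ of level $i$ with a single exit such that
$$s_i/2\le z_i(S)\le s_i\qquad\text{and}\qquad\rho_i\,z_i(S)\le X(S)(1+H(S)/K). \tag{4}$$
A unit task satisfies (4) for $i=0$. Assume the statement for some $i<d$, and write $s=s_i$.

**Building a block.** Reveal a body, using the induction hypothesis. Let $z_B\in[Ns/2,Ns]$ be its cost at level $i$, let $L_B$ be its value of $L$, and let
$$G_B=X_B(1+h_B/K)-\rho_iz_B\ \ge0.$$

If $G_B\ge\eta\lambda_iL_B$, we add no bypass and set $\Delta_B=0$. Then $z_{i+1}(B)=z_B+\eta\lambda_iL_B$, so $\rho_iz_{i+1}(B)\le X_B(1+h_B/K)$.

Otherwise, $X_B\le z_B+G_B\le2Ns$. We reveal bypass tasks until one of them completes after the end of the window of the body. That task is the exit of $B$. The $q$ earlier bypass tasks lie inside the window of the body. Let $\Delta_B$ be the amount by which they raise the peak of $J_B$. We apply Lemma 1, taking for $y_u$ the costs of the modules of the body multiplied by $\rho_i$. This gives
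$$8qs\le 2KG_B+2X_B\Delta_B\le 4mG_B+4Ns\Delta_B.$$
Since $4cG_B<\lambda_iL_B$, we obtain
$$z_{i+1}(B)=z_B-\lambda_iL_B+\frac cm\,8s(q+1)+8s\lambda_{i+1}\le z_B+20cs+4cNs\frac{\Delta_B}m.$$

Note that $20cs\le(40c/N)z_B$. So in both cases we have $X(B)\ge X_B$, $z_{i+1}(B)\le6cNs\le s_{i+1}/2$, and
$$\rho_i\left(z_{i+1}(B)-4cNs\frac{\Delta_B}m\right)\le\left(1+\frac{40c}N\right)X_B\left(1+\frac{h_B}K\right). \tag{5}$$

**Building a module.** Put blocks in series until their total cost $z$ at level $i+1$ reaches $s_{i+1}/2$. This happens because each block costs at least $c/m$, and then $z\le s_{i+1}$.

The intervals $J_B$ increase from one block to the next, so $\sum_B\Delta_B\le m$. We also have $h_B\le H(S)$ and $4cNs\le8cz/N$. Summing (5) over the blocks yields
$$X(S)\left(1+\frac{H(S)}K\right)\ge\rho_i\,\frac{1-8c/N}{1+40c/N}\,z\ge\left(\rho_i-\frac{48c}N\right)z=\rho_{i+1}z.$$
This proves (4).

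**Bounding the ratio.** A module $S$ of level $i$ has $L(S)\le 2s_i$ by (4). By induction, its critical path is at most $L(S)+3s_i/N\le3s_i$. Indeed, a path in a module $S$ of level $i+1$ has length at most $L(S)+2Ns_i+3s_i\le L(S)+3s_{i+1}/N$.

The instance is a module $S$ of level $d$, with cost $z\ge s_d/2$. By (4), $C_{\max}\ge z/3$. By (1) and $\lambda_d\ge c$,
$$C^*_{\max}\le\frac{W(S)}m+L(S)+\frac{3s_d}N\le\frac zc+\frac{6z}N\le\frac{2z}c.$$
Every task has at most one predecessor and length at least 1. So the instance is an out-forest with at most $W(S)\le ms_d$ tasks, and $\ln s_d=2d\ln N=O(c\log^2(2c))$. ∎

**Corollary 2.** *On $m$ identical processors and instances with at most $n$ tasks, where $n\ge m^2$, every deterministic algorithm for the list model has ratio $\Omega(\min\{m,\log n/(\log\log n)^2\})$. Every randomized algorithm has ratio $\Omega(\min\{m,\log n/(\log\log n)^3\})$.*

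*Proof.* In Theorem 2, and in Theorem 1 with $w=12$, take the largest admissible $c$ for which the exponential factor is at most $\sqrt n$. If there is none, the claimed bound is a constant and holds trivially. ∎

## 5 Algorithms

Both algorithms group the tasks into size classes and protect each class from the smaller ones. Both analyses use the following *chain*. Start from a task that finishes last, and repeatedly move to the predecessor that finishes last. The *spans* $[r_j,C_j)$ of the chain tasks partition $[0,C_{\max})$. The chain tasks are revealed in the order of their spans.

### 5.1 Identical processors

Giving each class an equal share of the processors loses a factor equal to the number of classes. To do better, we let each class keep a small fraction of the processors that it receives and pass the others to the smaller classes. It keeps fewer processors where the smaller classes have just been busy.

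We first assume that we know a value $T\ge\max\{W/m,CP\}$ and an integer $x\ge8$ with $m\ge x^4$ and $n\le\nu(x)$, where
$$\gamma=x^{-4},\qquad d=\left\lfloor\tfrac12x^4\ln(x/4)\right\rfloor,\qquad\nu(x)=x^{2(d-1)}.$$
Note that $\gamma m\ge1$ and $(1-\gamma)^{-d}\le e^{2\gamma d}\le x/4$.

**Classes, slots and frames.** Let $P_i=2Tx^{2(i-d)}$ for $1\le i\le d+1$. The *class* of a task is the smallest $i\ge1$ such that its length is at most $P_i/2$. Every class is at most $d$.

Starting from time 0, cut the time axis into *$i$-slots* of length $P_i$. For $i\le d$, also cut it into *$i$-frames* of length $xP_i$. An $(i+1)$-slot consists of $x$ $i$-frames, and an $i$-frame consists of $x$ $i$-slots. For an $i$-slot or $i$-frame $I$, let $\ell(I)$ be twice the work of the tasks of class less than $i$ placed in $I$.

**Bins.** Each slot $\sigma$ has a set $F(\sigma)$ of processors, which can only grow. For a $(d+1)$-slot, it is the set of all processors.

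Let $v$ be an $i$-frame inside the $(i+1)$-slot $\sigma$. The *bins* of $v$ are the pairs $(\mu,\sigma')$ where $\mu\in F(\sigma)$ and $\sigma'$ is an $i$-slot of $v$. Each bin has area $P_i$, and their total area is $a(v)=|F(\sigma)|\,xP_i$.

A new bin is *reserved*. A reserved bin may become *used* or *released*, and then stays so. The frame *holds* its reserved and used bins. For an $i$-slot $\sigma'$ with $i\le d$, the set $F(\sigma')$ consists of the processors $\mu$ for which $(\mu,\sigma')$ is released.

The *quota* of $v$ is
$$b(v)=\left\lceil\frac{\gamma\,a(v)-\ell(v^-)}{P_i}\right\rceil.$$
Here $v^-$ is the previous $i$-frame of $\sigma$, and $\ell(v^-)=0$ if $v$ is the first one. The algorithm has two rules.

- **Release.** While a frame has a reserved bin and holds more bins than its quota, it releases a reserved bin. This rule is applied initially and after each placement, for $i=d,\dots,1$ in turn.
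- **Placement.** A task $j$ of class $i$ examines, in chronological order, the $i$-frames that start at or after $r_j$. A frame accepts it into a used bin that is at most half full or, failing that, into a reserved bin, which becomes used. The task is appended to the contents of this bin. If there is no such bin, the frame *rejects* the task.

The schedule is feasible, because a bin exists only if all larger bins that contain it are released. Between placements, each $i$-frame $v$ has the following properties.

- **(P1)** It holds at least $b(v)$ bins. Indeed, a new processor in $F(\sigma)$ adds $x$ reserved bins and raises the quota by at most $x$, while $\ell(v^-)$ only grows.
- **(P2)** It holds at most $b(v)$ bins, or all the bins it holds are used.
- **(P3)** At most one of its used bins is at most half full.

Every task is eventually accepted. To see this, take a $(d+1)$-slot that contains no task, and let $\phi_i$ be the average of $|F(\sigma)|$ over its $i$-slots. By (P2), $\phi_i\ge(1-\gamma)\phi_{i+1}-1/x$. Hence $\phi_i\ge 4m/x-1/(\gamma x)>0$ for all $i$. So for each class some frame there has a positive quota, and it has a reserved bin by (P1).

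**Lemma 2.** *Under the above assumptions, $C_{\max}\le10x^4T$.*

*Proof.* Write $C=C_{\max}$, and let $n_i$ be the number of chain tasks of class $i$.

To *read a quantity at time $t$* means to evaluate it just before the placement of the chain task whose span contains $t$. For $t\ge C$, it means to evaluate it in the final state. Later times correspond to later states of the algorithm.

An $i$-slot or $i$-frame is *low* if it lies in $[0,C)$ and every span that meets it belongs to a task of class less than $i$. The *deficit* of a low $i$-slot $\sigma$ is
$$D(\sigma)=\max\{0,\ \gamma|F(\sigma)|P_i-\ell(\sigma)\},$$
where $F(\sigma)$ is read at the start of $\sigma$ and $\ell(\sigma)$ at its end. Let $\mathcal D_i$ be the total deficit of the low $i$-slots. No 1-slot is low, so $\mathcal D_1=0$. We will show that, for $1\le i\le d$,
$$\mathcal D_{i+1}\le\frac{\mathcal D_i+2\gamma^2mC/x}{1-\gamma}+5\gamma mxP_in_i. \tag{6}$$

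Fix a low $(i+1)$-slot $\sigma$ with frames $v_1,\dots,v_x$. Let $a=|F(\sigma)|\,xP_i\le mxP_i$, read at the start of $\sigma$. Let $\ell_t=\ell(v_t)$, and let $w_t$ be twice the work of class $i$ in $v_t$, both read at the end of $v_t$. Put $\ell_0=0$ and $e_t=\max\{0,\gamma a-\ell_t\}$, so that $e_t\le e_0=\gamma a$. Then
$$\gamma|F(\sigma)|P_{i+1}-\ell(\sigma)\le\sum_{t=1}^x(e_t-w_t). \tag{7}$$
Call a frame of $\sigma$ *full* if it rejected a chain task, and *marginal* if it is neither low nor full. We bound the contribution of each kind of frame to the sum in (7).

**Marginal frames.** Since $\sigma$ is low, a marginal frame meets the span of a chain task $j$ of class exactly $i$. It either contains $r_j$ in its interior or accepted $j$. So there are at most $2n_i$ marginal frames over all $\sigma$. Each contributes at most $\gamma a$.

**Full frames.** A full frame $v_t$ lies in the span of the task that it rejected. Thus the state read at the start of $v_t$ is the state that this task saw. In that state, all held bins are more than half full, and $a(v_t)\ge a$. By (P1), $w_t\ge e_{t-1}$.

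A maximal run $v_p,\dots,v_q$ of full frames therefore contributes at most $e_q-e_{p-1}$. This is at most 0 if $p=1$, and at most $\gamma a$ otherwise. A run with $p>1$ starts at the first frame examined by some chain task. So there are at most $n_i$ such runs over all $\sigma$.

**Low frames.** Let $v_t$ be low, and let $a'\ge a$ be its area read at its start. By (P2) and (P3), the area that it holds in that state is at most
$$\max\{w_t,\ \gamma a'-\ell_{t-1}\}+P_i\le w_t+e_{t-1}+\gamma(a'-a)+P_i.$$
So it has already released an area of at least $a-w_t-e_{t-1}-P_i$. All $i$-slots of $v_t$ are low, and their total deficit $D_t$ satisfies $D_t\ge\gamma(a-w_t-e_{t-1}-P_i)-\ell_t$. Hence
$$e_t\le D_t+\gamma(w_t+e_{t-1}+P_i).$$
Sum this over a maximal run $v_p,\dots,v_q$ of low frames. Since $\gamma\le1-\gamma$ and $e_{p-1}\le\gamma a$, we get
$$\sum_{t=p}^q(e_t-w_t)\le\frac1{1-\gamma}\left(\gamma^2a+\sum_{t=p}^q(D_t+\gamma P_i)\right).$$

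We now add these bounds over all low $(i+1)$-slots.

- The terms $D_t$ sum to at most $\mathcal D_i$.
- The terms $\gamma P_i$ sum to at most $\gamma C/x\le\gamma^2mC/x$.
- There are at most $C/(x^2P_i)$ runs with $p=1$. Their terms $\gamma^2a$ sum to at most $\gamma^2mC/x$.
- A low frame cannot follow a full frame, so each run with $p>1$ follows a marginal frame. There are at most $2n_i$ such runs, and each adds $\gamma^2a/(1-\gamma)\le\gamma a$.

All our upper bounds on contributions are non-negative, so they also bound the deficits. The marginal frames, the full runs with $p>1$ and the low runs with $p>1$ give at most $5n_i$ terms, each at most $\gamma mxP_i$. This proves (6).

**Bounding the makespan.** We unroll (6), using $(1-\gamma)^{-d}\le x/4$ and $\sum_{i=1}^d(1-\gamma)^{-i}\le x/(4\gamma)$. This gives
$$\mathcal D_{d+1}\le\gamma m\left(\frac C2+\frac54x^2\sum_iP_in_i\right).$$
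On the other hand, every $(d+1)$-slot inside $[0,C)$ is low and has all $m$ processors. So
$$\mathcal D_{d+1}\ge\gamma m(C-P_{d+1})-2W.$$
A task of class $i\ge2$ is longer than $P_i/(2x^2)$, and $nP_1\le2T$. Hence $\sum_iP_in_i\le2x^2T+2T$. With $P_{d+1}=2x^2T$ and $W\le mT$, we conclude that
$$C\le 2P_{d+1}+\frac{4W}{\gamma m}+\frac52x^2\sum_iP_in_i\le(9x^4+9x^2)T\le10x^4T. \qquad ∎$$

**Theorem 3.** *There is a deterministic algorithm for the list model on $m$ identical processors that does not know $n$ and has ratio $O(\min\{m,\log n/(\log\log n)^2\})$. For $n\ge m^2$, this is optimal among deterministic algorithms up to a constant factor.*

*Proof.* At each arrival, consider the tasks revealed so far, including the new one. Let $T$ be the smallest power of two that is at least $\max\{W/m,CP\}$. Let $x\ge8$ be the smallest power of two for which $\nu(x)$ is at least the number of these tasks. By (1), $T\le2C^*_{\max}$.

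Whenever $T$ or $x$ changes, we start a new phase whose time origin is the current makespan. Precedences from earlier phases are then satisfied. A phase uses the above algorithm if $m\ge x^4$, and the sequential algorithm otherwise. In both cases it lasts at most $10x^4T$.

The product $x^4T$ at least doubles from one phase to the next. So $C_{\max}\le40x^4C^*_{\max}$ for the final value of $x$. This value is 8 or satisfies $\nu(x/2)<n$. Since $\ln\nu(x)=\Theta(x^4\log^2x)$, we get $x^4=O(\log n/(\log\log n)^2)$.

Moreover, the phases with $m\ge x^4$ last at most $40mC^*_{\max}$ in total, and the sequential phases at most $mC^*_{\max}$. Optimality follows from Corollary 2. ∎

### 5.2 Hybrid platforms

We keep the allocation rule R2 of [2]: a task goes to a CPU if $\overline{p_j}/\sqrt m\le\underline{p_j}/\sqrt k$, and to a GPU otherwise. Only the scheduling phase changes. There may be too few GPUs to divide among the classes, so the classes share time instead.

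**Theorem 4.** *There is a deterministic algorithm for the list model on $m$ CPUs and $k\le m$ GPUs that does not know $n$ and has ratio $O(\sqrt{m/k}\,\log n)$.*

*Proof.* Under the allocation R2, let $CP$ be the critical path and let $U=W_{CPU}/m+W_{GPU}/k$. Compare the type chosen for a task with the other type. Its processing time and its contribution to $U$ are each larger by a factor of at most $\sqrt{m/k}$. Hence
$$CP\le\sqrt{m/k}\;C^*_{\max}\qquad\text{and}\qquad U\le2\sqrt{m/k}\;C^*_{\max}.$$

Suppose that we know powers of two $T\ge\max\{U,CP\}$ and $d$ with $n\le2^{d-1}$. Round each processing time up to the nearest of the $d$ *sizes* $T,T/2,\dots,T/2^{d-1}$. A length $p$ becomes at most $2p+T/n$. So the rounded values of $U$ and $CP$ are at most $3T$.

For each size $s$, cut the time axis into *periods* of length $4ds$. The *slot* of a period is the interval of length $s$ that starts at its midpoint. A slot of a larger size starts at a multiple of $4ds$. So it either lies in the first half of a period of size $s$, or it is a union of such periods.

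Call a period *usable* if it is not contained in a slot of a larger size. The slots of usable periods are then pairwise disjoint. The slots of one size cover at most $t/(2d)$ of any interval $[0,t)$. So all slots together cover at most half of it.

A task $j$ of size $s$ examines the usable periods of size $s$ that start at or after $r_j$. It is placed in the first of their slots that has a free processor of its type. The span of a chain task of size $s$ is thus covered by:

- at most two periods, of total length $8ds$;
- unusable periods, which lie inside slots;
- periods in whose slot all processors of its type are taken.

Periods of the last two kinds lie inside the span. A period of the last kind has length $4ds$, and its tasks contribute at least $s$ to the rounded value of $U$. Summing over the disjoint spans gives
$$C_{\max}\le8d\cdot3T+\tfrac12C_{\max}+4d\cdot3T,$$
so $C_{\max}\le72dT$.

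As in Theorem 3, we use the smallest valid $T$ and $d$ for the tasks revealed so far, and start a new phase when one of them changes. The product $dT$ at least doubles each time. Its final value is $O(\sqrt{m/k}\,\log n)\,C^*_{\max}$, and the theorem follows. ∎

## 6 Conclusions

We studied the on-line scheduling of task graphs when starting times must be fixed in an arbitrary topological order. In this model, the scheduling phase alone makes the competitive ratio equal to the number of processors, even with randomization. The guarantees of order $\sqrt{m/k}$ for hybrid platforms therefore need a restriction on the order of arrival, such as the one in the ready model.

On identical processors, greedy placement reaches a ratio $\Omega(m)$ with $O(m^3)$ tasks. Against the best deterministic algorithm, $\exp(\Theta(m\log^2m))$ tasks are necessary and sufficient. Our algorithms were designed for their asymptotic guarantees. Their constants are large, and we have not evaluated them experimentally.

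Two gaps remain in the dependence on $n$. For randomized algorithms on identical processors, our bounds differ by a factor $\log\log n$. For hybrid platforms, we do not know how the loss $\sqrt{m/k}$ of the allocation phase combines with the loss of the scheduling phase.
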